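\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\D{\mathbb{D}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\B{\mathcal{B}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf When Is Network Complexity a Covering Number? \\ Linear Nodes of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baggio and Fabris measure the complexity of a linear network system by the McMillan degree that is left once the nodal dynamics are filtered out. For first-order scalar nodes, they express its generic value as a sum of matching numbers. This paper treats heterogeneous multivariable nodes of any order, with a fixed coupling matrix and an independent scalar weight on each edge. First, we introduce the cover number, the least total degree of polynomial filters at the nodes that cancel the poles on every edge. It lies between the generic index and twice that index, and it is computable in polynomial time from rational data. Then, we determine the architectures on which the two numbers always agree. Given a graph, and upper bounds on the ranks of the couplings and on the numbers of coupling inputs and outputs of the nodes, equality holds for all systems within these bounds if and only if an associated bipartite graph avoids three explicit configurations. Equality also holds, on every graph and for all couplings, when the nodal state matrices are cyclic. Finally, we reduce Laplacian output coupling, with positive weights and injective input matrices, to the case of independent weights.
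\end{abstract}

\section{Introduction}

The complexity of a network of dynamical systems has two sources, the wiring of the network and the dynamics of its components. Baggio and Fabris \cite{baggio2025} proposed an index that accounts for both. They undo the dynamics of each node with a local filter and take the McMillan degree of what remains. Their main theorem concerns first-order scalar nodes. It states that, for almost all weights, the index is a sum of matching numbers, with one subgraph for each distinct nodal pole. They leave open the case of higher-order nodes and the effect of Laplacian constraints. The difficulty with multivariable nodes is that one weight multiplies a whole coupling matrix. The entries of the interconnection matrix are then dependent, and its rank is no longer determined by its zero pattern.

Several lines of work bear on this question. The generic McMillan degree of structured transfer matrices has been computed by optimization over integer matrices \cite{sagianos2006}. The generic rank of a linear combination of fixed matrices is the subject of Edmonds' problem \cite{edmonds1967}. It is bounded above by the noncommutative rank, which has a min-max formula \cite{fortin2004} and is computable in polynomial time \cite{garg2020,ivanyos2018}. The two ranks are known to agree for rank-one coefficients \cite{lovasz1989}, for pencils \cite{atkinson1978}, and for partitioned matrices with $2\times2$ blocks \cite{iwata1995,hirai2022b}. Hirai \cite{hirai2019} extended the min-max formula and the rank-one case to degrees of determinants, and \cite{hirai2022a} treats $2\times 2$ blocks with monomial weights. Recently, Iwamasa \cite{iwamasa2026} showed that $r\times r$ matrix weights attain the noncommutative rank when all coefficients but one have rank at most $r$. This gives scalar weights when $r=1$. We are not aware of an earlier classification of the graphs and block sizes for which scalar weights always suffice, even for constant matrices.

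In this paper, we allow nodes of any order and arbitrary coupling matrices. We replace matchings by a dynamic version of their duals, the vertex covers. A dynamic cover places a polynomial filter at the input and at the output of each node, so that all poles cancel along every edge. Its least total degree is the cover number. Our main result, Theorem~\ref{thm:main}, shows that the generic index equals the cover number unless the network contains one of three obstructions. It also shows that every obstruction supports a system for which the equality fails. The equality holds on every graph if the nodal state matrices are cyclic, if the couplings have rank one, or if the nodes have at most two coupling inputs and two coupling outputs. On trees and rings it holds for all nodes and couplings. For first-order scalar nodes it reduces to the main theorem of \cite{baggio2025}.

The main new ingredient is a Hall-type theorem for block matrices without obstructions (Lemma~\ref{lem:hall}). To pass from ranks to McMillan degrees, we adapt the descent step of combinatorial relaxation \cite{murota1995,hirai2019}.

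\noindent\textbf{Organization.} Sec.~\ref{sec:setting} defines the model and the index, and Sec.~\ref{sec:background} collects the known results that we use. Sec.~\ref{sec:cover} introduces the cover number. Sec.~\ref{sec:rank} studies constant block matrices. Sec.~\ref{sec:network} proves the main theorem and treats single-output nodes and Laplacian coupling. Sec.~\ref{sec:conclusion} discusses what remains open.

\noindent\textbf{Notation.} The symbol $\F$ stands for $\R$ or $\C$, and $\otimes$ for the Kronecker product. We write $\diag(\cdot)$ for a block-diagonal matrix and $M^\top$ for the transpose of $M$, without conjugation. The rank of a rational matrix is taken over the field of rational functions. For a space $Y$ of column (row) vectors, $Y^\perp$ is the space of row (column) vectors that annihilate it. ``Almost all'' means outside the zero set of a nonzero polynomial.

\section{Problem formulation}\label{sec:setting}

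Let $\G=(\V,\E)$ be a finite directed graph, in which self-loops and parallel edges are allowed. We write $e:j\to i$ for an edge from $j$ to $i$. Node $i$ has a state $x_i\in\R^{n_i}$ and obeys
\begin{equation}\label{eq:sys}
\dot x_i=\Gamma_ix_i+\sum_{e:j\to i}a_eK_ex_j+u_i ,
\end{equation}
where the sum runs over all edges that enter $i$. The matrices $\Gamma_i\in\R^{n_i\times n_i}$ and $K_e\in\R^{n_i\times n_j}$ are fixed and arbitrary, possibly zero. The weights $a_e\in\R$ are free parameters, and $u_i\in\R^{n_i}$ is an exogenous input. This is a standard model of networked systems, see e.g.~\cite{murota2026}, with a weight attached to each edge. In stacked form, $\dot x=(\Gamma+A)x+u$ with $\Gamma=\diag(\Gamma_i)$.

Following \cite{baggio2025}, we set
$$
\overline W(s)=(sI-\Gamma)(sI-\Gamma-A)^{-1},\qquad \varphi=\delta_M(\overline W),
$$
where $\delta_M$ is the McMillan degree. The \emph{structural complexity index} $\varphi_\G$ is the maximum of $\varphi$ over all weights. The setting of \cite{baggio2025} is $n_i=1$, $\Gamma_i=\gamma_i$, $K_e=1$, and its main theorem reads
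\begin{equation}\label{eq:BF}
\varphi_\G=\sum\nolimits_\lambda\nu(\G_\lambda).
\end{equation}
Here $\G_\lambda$ consists of the edges that leave the nodes with $\gamma_j=\lambda$, and $\nu$ is the largest number of edges with distinct tails and distinct heads. Our aim is to characterize $\varphi_\G$ for the systems \eqref{eq:sys}.

\section{Preliminaries}\label{sec:background}

This section fixes terminology and states the results taken from the literature.

\subsection{Rational matrices}

The McMillan degree of a proper rational matrix is the order of its minimal realizations. The following facts can be found in \cite[Chs.~6 and 8]{kailath1980} and \cite[Ch.~3]{rosenbrock1970}.

\begin{proposition}\emph{(Facts on the McMillan degree)}\label{prop:mcm}
\begin{enumerate}
\item $\delta_M$ is unchanged by inversion, by a change of sign, and by the addition of a constant matrix.
\item $\delta_M(C(sI-\Gamma)^{-1})$ is the rank of the observability matrix of $(C,\Gamma)$. It is also the dimension of the space of functions $t\mapsto Ce^{\Gamma t}x$.
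\item Let $G=VP^{-1}U$ be strictly proper, with $P,U,V$ polynomial and $\det P\not\equiv0$. Then $\delta_M(G)\le\deg\det P$. Equality holds if $[P\ \,U]$ and $[P^\top\ V^\top]$ have full row rank at every $\lambda\in\C$.
\end{enumerate}
\end{proposition}

\begin{definition}\emph{(Pole rank)}
The pole rank $\rho_\lambda(G)$ of a rational matrix $G$ at $\lambda\in\C$ is the least rank of a complex rational matrix $G'$ such that $G-G'$ has no pole at $\lambda$.
\end{definition}

Clearly $\rho_\lambda(G)\le\rank G$. The pole rank is unchanged by transposition and does not increase on passing to a submatrix.

\subsection{Generic and noncommutative rank}

Let $M_1,\dots,M_m\in\F^{q\times b}$. Their \emph{generic rank} is the maximum rank of $\sum_ka_kM_k$ over scalars $a_k$. Their \emph{noncommutative rank}, or nc-rank, is the rank of $\sum_k\mathsf x_kM_k$ over the free skew field $\D$. This is a division ring generated over $\F$ by noncommuting variables, among them the $\mathsf x_k$, and $\F$ lies in its center.

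\begin{proposition}\emph{(Facts on the nc-rank)}\label{prop:nc}
The nc-rank of $M_1,\dots,M_m$
\begin{enumerate}
\item is the minimum of $b-\dim\cS+\dim\sum_kM_k\cS$ over all subspaces $\cS\subseteq\F^b$ \cite{fortin2004};
\item is the maximum of $\frac1d\rank\sum_kM_k\otimes X_k$ over all $d\ge1$ and $X_k\in\F^{d\times d}$, and this maximum is attained \cite{ivanyos2017,derksen2017};
\item lies between the generic rank and twice the generic rank \cite{fortin2004};
\item is computable in deterministic polynomial time when the entries are rational \cite{garg2020,ivanyos2018}.
\end{enumerate}
\end{proposition}

A nonzero complex polynomial cannot vanish at all real points. Hence, for fixed $d$, the largest rank in 2) is attained by almost all \emph{real} $X_k$, also when $\F=\C$.

\subsection{Graph-theoretic notions}

Consider a bipartite graph, possibly with parallel edges, whose two classes are called row vertices and column vertices. A \emph{block family} $M$ assigns a dimension $h_v$ to each vertex $v$, and a matrix $M_e\in\F^{h_i\times h_j}$ to each edge $e:j\to i$ between a column vertex $j$ and a row vertex $i$. Let $\widetilde M_e$ be the block matrix with $M_e$ in position $(i,j)$ and zeros elsewhere. For scalars $a_e$ and $d\times d$ matrices $X_e$, we put
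$$
M(a)=\sum\nolimits_ea_e\widetilde M_e,\qquad M(X)=\sum\nolimits_e\widetilde M_e\otimes X_e .
$$
The nc-rank of $M$ is that of the matrices $\widetilde M_e$. For a row (column) vertex $v$, we let $M_v$ be the block row (column) formed by the $M_e$ with $e$ incident to $v$. Thus $M_z$ is defined whenever $z$ is an edge or a vertex. We use the same notation for rational blocks.

\begin{definition}\emph{(Hall condition)}
A block family satisfies the Hall condition if, for every choice of subspaces $\cS_j\subseteq\F^{h_j}$ at the column vertices,
$$
\sum\nolimits_i\dim\Big(\sum\nolimits_{e:j\to i}M_e\cS_j\Big)\ge\sum\nolimits_j\dim\cS_j .
$$
\end{definition}

Under this condition the nc-rank of $M$ equals its number of columns. To see this, apply the condition to the projections $\cS_j$ of the subspace $\cS$ in Proposition~\ref{prop:nc}.1.

\begin{definition}\emph{(Capacity and obstruction)}\label{def:obs}
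A capacity $c$ assigns a nonnegative integer to each vertex and edge, with $c(e)\le c(v)$ whenever $v$ is an end of $e$. An obstruction for $c$ is a subgraph whose edges all have capacity at least $2$ and which has one of the following forms.
\begin{enumerate}
\item \emph{Theta:} two vertices of capacity at least $3$, joined by three internally disjoint paths.
\item \emph{Figure eight:} two cycles with exactly one common vertex, which has capacity at least $4$.
\item \emph{Dumbbell:} two vertex-disjoint cycles joined by a path, which meets them only at its ends and whose edges all have capacity at least $4$.
\end{enumerate}
Paths and cycles are undirected, and two parallel edges form a cycle.
\end{definition}

Lowering a capacity cannot create an obstruction. The function $z\mapsto\rank M_z$ is a capacity for every block family $M$.

\begin{definition}\emph{(Port graph)}
The port graph of $\G$ has a row vertex (input port) and a column vertex (output port) for each node. Each edge $e:j\to i$ of $\G$ joins the output port of $j$ to the input port of $i$. System \eqref{eq:sys} \emph{respects} a capacity $c$ on the port graph if $\rank K_z\le c(z)$ for all edges and ports $z$.
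\end{definition}

For a port $v$, the number $\rank K_v$ counts the independent signals that the node can receive from, or send to, the network. We call it the number of \emph{coupling inputs} or \emph{coupling outputs} of the node. Note that $A=K(a)$.

\section{Quantifying complexity by local filters}\label{sec:cover}

To each edge $e:j\to i$ we attach the transfer matrix
$$
Q_e(s)=K_e(sI-\Gamma_j)^{-1}.
$$
These matrices form a rational block family $Q$ on the port graph. For $\lambda\in\C$, we call
\begin{equation}\label{eq:modal}
c_\lambda(z):=\rho_\lambda(Q_z)\le\rank Q_z=\rank K_z
\end{equation}
the \emph{modal capacity} at $\lambda$. Further, let $O_e$ be the block column formed by $\widetilde K_e\Gamma^k$, $0\le k<\sum_in_i$. The first step is the reduction to $Q$ used in \cite{baggio2025}.

\begin{lemma}\emph{(The index as a rank)}\label{lem:obs}
We have $\varphi=\delta_M(Q(a))$. Moreover, for all $d\ge1$ and real $d\times d$ matrices $X_e$,
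\begin{equation}\label{eq:obs}
\delta_M(Q(X))=\rank\sum\nolimits_eO_e\otimes X_e .
\end{equation}
In particular, $\varphi_\G$ is the generic rank of the $O_e$, and $\varphi=\varphi_\G$ for almost all weights.
\end{lemma}
\begin{proof}
The first claim follows from $\overline W^{-1}=I-Q(a)$ and Proposition~\ref{prop:mcm}.1. Next, $Q(X)=K(X)(sI-\Gamma\otimes I_d)^{-1}$ and $K(X)(\Gamma\otimes I_d)^k=\sum_e\widetilde K_e\Gamma^k\otimes X_e$. Proposition~\ref{prop:mcm}.2 and the Cayley--Hamilton theorem for $\Gamma$ give \eqref{eq:obs}.
\end{proof}

\begin{definition}\emph{(Dynamic cover and cover number)}
A dynamic cover of \eqref{eq:sys} assigns to each node $i$ two matrices $L_i,R_i\in\R[s]^{n_i\times n_i}$ with nonzero determinants, such that
$$
N_e:=L_iQ_eR_j\ \text{ is polynomial for every edge }e:j\to i .
$$
The cover number $\tau_\G$ is the least value of
$$
\sum\nolimits_{i\in\V}(\deg\det L_i+\deg\det R_i)
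$$
over all dynamic covers. A cover that attains it is called optimal.
\end{definition}

Optimal covers exist, because $L_i=I$, $R_i=sI-\Gamma_i$ is a cover and degrees are nonnegative integers. The weights play no role in the definition.

\begin{remark}\emph{(Relation with vertex covers)}\label{rem:konig}
In the setting of \cite{baggio2025}, the condition is that $s-\gamma_j$ divides $L_iR_j$ for each edge $j\to i$. Equivalently, for each $\lambda$, the ports whose filters vanish at $\lambda$ meet all edges of $\G_\lambda$. By K\H{o}nig's theorem, $\tau_\G=\sum_\lambda\nu(\G_\lambda)$. So \eqref{eq:BF} is the statement $\varphi_\G=\tau_\G$.
\end{remark}

Fix an optimal cover and a point $\lambda\in\C$. Let $\F=\R$ if $\lambda$ is real and $\F=\C$ otherwise. Let the columns of $E_j$ and $\check E_i$ be bases over $\F$ of $\ker R_j(\lambda)$ and $\ker L_i(\lambda)^\top$. We define two constant block families on the port graph by
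$$
M^\lambda_e=N_e(\lambda)E_j,\qquad \check M^\lambda_e=N_e(\lambda)^\top\check E_i ,\qquad e:j\to i .
$$
In the second one, the roles of row and column vertices are exchanged.

\begin{lemma}\emph{(Optimality conditions)}\label{lem:opt}
The families $M^\lambda$ and $\check M^\lambda$ satisfy the Hall condition. For every edge or port $z$, both $M^\lambda_z$ and $\check M^\lambda_z$ have rank at most $c_\lambda(z)$.
\end{lemma}
\begin{proof}
The argument does not use the special form of the $Q_e$. By transposition, it is therefore enough to treat $M^\lambda$.

Suppose that the Hall condition fails. Then there are subspaces $\cS_j\subseteq\ker R_j(\lambda)$ and $\cT_i=\sum_{e:j\to i}N_e(\lambda)\cS_j$, of dimensions $\sigma_j$ and $\theta_i$, with $\sum_i\theta_i<\sum_j\sigma_j$. We improve the cover by a step of the kind used in \cite{murota1995,hirai2019}.

Every subspace of $\F^{k}$ is spanned by the leading columns of a matrix of determinant one. Such a matrix is a product of elementary matrices with unit diagonal, and every element of $\F$ is the value at $\lambda$ of a real polynomial. Hence there are real polynomial matrices $U_j,V_i$ of determinant one such that the first $\sigma_j$ columns of $U_j(\lambda)$ span $\cS_j$ and the first $\theta_i$ columns of $V_i(\lambda)$ span $\cT_i$. Let $\pi$ be the minimal polynomial of $\lambda$ over $\R$, and put
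\begin{align*}
L_i'&=\diag(\pi I_{\theta_i},I)\,V_i^{-1}L_i,\\
R_j'&=R_jU_j\diag(\pi^{-1}I_{\sigma_j},I).
\end{align*}
The matrix $L_i'$ is polynomial. So is $R_j'$, because $R_j(\lambda)\cS_j=0$. Moreover,
$$
L_i'Q_eR_j'=\diag(\pi I_{\theta_i},I)\,V_i^{-1}N_eU_j\diag(\pi^{-1}I_{\sigma_j},I).
$$
Only the lower left block of $V_i^{-1}N_eU_j$ gets divided by $\pi$, and this block vanishes at $\lambda$ since $N_e(\lambda)\cS_j\subseteq\cT_i$. We have thus obtained a cover. Its degree is $\tau_\G+(\sum_i\theta_i-\sum_j\sigma_j)\deg\pi<\tau_\G$, a contradiction.

For the rank bound, observe that $M^\lambda_z=(LQ_zR)(\lambda)E$ with $L,R$ polynomial and $R(\lambda)E=0$. Here $L$, $R$ and $E$ are block diagonal, with the appropriate $L_i$, $R_j$ and $E_j$ as blocks. Write $Q_z=G'+G''$, where $\rank G'=c_\lambda(z)$ and $G''$ has no pole at $\lambda$. Then $(LG''R)(\lambda)E=0$, and $LG'R$ has no pole at $\lambda$. So $M^\lambda_z=(LG'R)(\lambda)E$ has rank at most $c_\lambda(z)$.
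\end{proof}

The next result is a counterpart, for the McMillan degree, of the duality theorem of \cite{hirai2019}.

\begin{proposition}\emph{(Properties of $\tau_\G$)}\label{prop:tau}
For every system \eqref{eq:sys}, $\tau_\G$ is the nc-rank of the matrices $O_e$. Consequently,
$$
\varphi_\G\le\tau_\G\le2\varphi_\G ,
$$
and $\tau_\G$ is computable in deterministic polynomial time when all $\Gamma_i$ and $K_e$ are rational.
\end{proposition}
\begin{proof}
Take an optimal cover and real $d\times d$ matrices $X_e$. With $L=\diag(L_i)\otimes I_d$ and $R=\diag(R_j)\otimes I_d$, we have
$$
Q(X)=L^{-1}N(X)R^{-1}
=\begin{bmatrix}I&0\end{bmatrix}\!
\begin{bmatrix}L&-N(X)\\0&R\end{bmatrix}^{-1}\!
\begin{bmatrix}0\\I\end{bmatrix}\!.
$$
Proposition~\ref{prop:mcm}.3 yields
\begin{equation}\label{eq:weak}
\delta_M(Q(X))\le d\,\tau_\G .
\end{equation}
Its two rank conditions say that, at each $\lambda$, $N(X)$ is injective on $\ker R$ and $N(X)^\top$ is injective on $\ker L^\top$. Thus equality holds in \eqref{eq:weak} if
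\begin{equation}\label{eq:tight}
M^\lambda(X)\text{ and }\check M^\lambda(X)\text{ have full column rank}
\end{equation}
at each of the finitely many roots $\lambda$ of $\prod_i\det L_i\det R_i$.

By Lemma~\ref{lem:opt} and Proposition~\ref{prop:nc}.2, each matrix in \eqref{eq:tight} has full column rank for some $d$ and some $X$. Taking direct sums, the same is true for every multiple of that $d$. For a common multiple, almost all real $X$ satisfy all the conditions \eqref{eq:tight} at once. Hence $\tau_\G$ is the maximum of $\delta_M(Q(X))/d$ over $d$ and $X$. The claims now follow from \eqref{eq:obs} and Proposition~\ref{prop:nc}.
\end{proof}

It remains to decide when $d=1$ suffices in \eqref{eq:tight}. This is a question about constant matrices.

\section{Scalar weights and the Hall condition}\label{sec:rank}

We first show that the Hall condition is sufficient when there is no obstruction.

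\begin{lemma}\emph{(Hall theorem for block families)}\label{lem:hall}
Let $M$ be a block family over $\F$ that satisfies the Hall condition. If the capacity $z\mapsto\rank M_z$ has no obstruction, then $M(a)$ has full column rank for almost all real $a$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to square families.}
At a column vertex $j$, the Hall condition forces $\ker M_j=0$, so $h_j=\rank M_j$. At a row vertex $i$, we replace $\F^{h_i}$ by the image of $M_i$, so that $h_i=\rank M_i$. We discard the vertices of dimension zero. Now $M(a)$ is $q\times b$ with $q\ge b$.

Add $q-b$ column vertices of dimension one. Join each of them to each row vertex $i$ by $h_i$ parallel edges, whose blocks are the standard basis vectors. The Hall condition persists, because a nonzero subspace at a new vertex is mapped onto the space of every row vertex. The new edges have rank one, so they lie in no obstruction.

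Call a family with square $M(a)$ \emph{full} if its nc-rank equals its size, and \emph{regular} if $\det M(a)\not\equiv0$. Regular families are full. It suffices to prove the following claim.

\emph{Claim. Give each vertex $v$ the capacity $h_v$ and each edge $e$ the capacity $\rank M_e$. A full family with no obstruction is regular.}

We use induction on the cycle rank $\beta$ of the graph, that is, the number of edges outside a spanning forest. Delete edges for as long as the family stays full. The matrix is block diagonal over the connected components, so each component is square and full, and it is enough to show that each is regular. These operations neither increase $\beta$ nor create an obstruction. We may therefore assume that the graph is connected and that deleting any edge destroys fullness. In particular, no block is zero. By Proposition~\ref{prop:nc}.2, we can fix $d$ such that $f(X):=\det M(X)$ is a nonzero polynomial.

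\emph{Step 2: at most one cycle.}
Let $\beta\le1$. Choose invertible $X_e$ with $f(X)\ne0$. Multiplying the block rows and columns by invertible matrices $I\otimes Z_v$ replaces $X_e$ by $Z_iX_eZ_j$. In this way we can make $X_e=I$ on a spanning tree. The matrix becomes $P_0\otimes I+P_1\otimes X_0$. Here $P_0$ is the sum of the $\widetilde M_e$ over the tree, and $P_1$ is the matrix $\widetilde M_e$ of the remaining edge, or zero if there is none. Triangularizing $X_0$ over $\C$ shows that the determinant is $\prod_\mu\det(P_0+\mu P_1)$, where $\mu$ runs over the eigenvalues of $X_0$. Each factor is a nonzero value of $\det M(a)$, so $M$ is regular. From now on, $\beta\ge2$.

\emph{Step 3: every vertex $v$ has at most $h_v$ edges.}
Deleting an edge $e$ lowers the nc-rank. By Proposition~\ref{prop:nc}.2, $M(X)$ therefore has corank at least $d$ whenever $X_e=0$. If $X_e$ is replaced by $tX_e$, the determinant is then divisible by $t^d$. Thus
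\begin{equation}\label{eq:deg}
\text{every monomial of $f$ has degree at least $d$ in $X_e$.}
\end{equation}
On the other hand, scaling all the $X_e$ at a vertex $v$ scales $dh_v$ rows or columns. So $f$ is homogeneous of degree $dh_v$ in these matrices. Together with \eqref{eq:deg}, this proves the assertion.

\emph{Step 4: subdivision.}
Let $e:j\to i$ have rank $r$, and factor $M_e=BC$ through $\F^r$. To subdivide $e$, add a column vertex $j'$ and a row vertex $i'$, both of dimension $r$. Then replace $e$ by the edges $j'\to i$, $j'\to i'$ and $j\to i'$, with blocks $B$, $I_r$ and $C$. Let $X_1,X_2,X_3$ be their matrix weights. If $X_2$ is invertible, a Schur complement shows that the new determinant is
\begin{equation}\label{eq:schur}
(\det X_2)^r\,\det M(X)\big|_{X_e=-X_1X_2^{-1}X_3}.
\end{equation}
This holds for weights of any size. So the subdivided family is full, and it is regular if and only if $M$ is.

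\emph{Step 5: a rank-one edge on a cycle.}
Suppose that $e$ is such an edge. Choose $X$ with $f(X)\ne0$ and $X_e$ invertible. Subdivide $e$, and put $X_1=X_3=I$ and $X_2=-tX_e^{-1}$. By \eqref{eq:schur}, the determinant is a nonzero constant times $t^df(\dots,X_e/t,\dots)$. It is a polynomial in $t$, and by \eqref{eq:deg} it contains no positive power of $t$. Hence it is constant, and it is nonzero at $t=1$.

Setting $t=0$, we see that the subdivided family stays full when its middle edge is deleted. The resulting family has smaller cycle rank and no obstruction, so it is regular by induction. Then the subdivided family is regular, and so is $M$. We may thus assume that all edges on cycles have rank at least $2$.

\emph{Step 6: finding a bridge of rank at most three.}
If two distinct cycles share two or more vertices, their union contains three internally disjoint paths with common ends. By Step 3, these ends have dimension at least $3$, so we have a theta. If two cycles share exactly one vertex, that vertex has dimension at least $4$, so we have a figure eight. Hence the cycles are pairwise vertex-disjoint.

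Choose two cycles at minimum distance, and a shortest path between them. No edge of this path lies on a cycle, since that would give a closer pair. As there is no dumbbell, some edge $e:j\to i$ of the path has rank $r\le3$. This edge is a bridge with a cycle on each side, so each side has cycle rank less than $\beta$.

Let $M'$ and $M''$ be the families on the sides of $i$ and $j$. Padding $M_e$ with zeros, we have
\begin{equation}\label{eq:bridge}
M(\mathsf x)=\begin{bmatrix}M'(\mathsf x)&\mathsf x_eM_e\\0&M''(\mathsf x)\end{bmatrix},
\end{equation}
and this matrix is invertible over $\D$. Let $w$ be the number of rows of $M'$ minus its number of columns. The first block column of \eqref{eq:bridge} has full column rank and the first block row has full row rank. Hence $0\le w\le r$.

If $w\ge2$, subdivide $e$ and use the middle edge as the bridge. The side containing its row vertex $i'$ is $M''$ with $r$ more rows, so $w$ is replaced by $r-w\le1$. Each side has only gained a pendant edge, which changes neither its cycle rank nor its obstructions. So we may assume $w\in\{0,1\}$. If $w=0$, then $M'$ and $M''$ are square and full. They are regular by induction, and so is $M$.

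\emph{Step 7: the case $w=1$.}
Over $\D$, the left kernel of $M'(\mathsf x)$ is spanned by one row vector $u$, and the right kernel of $M''(\mathsf x)$ by one column vector $v$. Let $u_i$ and $v_j$ be their blocks at $i$ and $j$. Then
\begin{equation}\label{eq:pair}
u_i\,\mathsf x_eM_e\,v_j\ne0 .
\end{equation}
Indeed, otherwise the padded vector $\mathsf x_eM_ev_j$ would lie in the image of $M'(\mathsf x)$, and \eqref{eq:bridge} would have a kernel.

For a column $y\in\F^{h_i}$ and a row $z\in\F^{1\times h_j}$, padded with zeros, write
$$
\det\begin{bmatrix}M'(a)&y\end{bmatrix}=\xi(a)y,\qquad
\det\begin{bmatrix}z\\M''(a)\end{bmatrix}=z\eta(a).
$$
Laplace expansion along the first block row gives
$$
\det M(a)=\pm a_e\,\xi(a)M_e\eta(a).
$$

Attach to $M'$ a column vertex of dimension one, joined to $i$ by an edge with block $y$. This square family has no obstruction, and its cycle rank is less than $\beta$. It is full exactly when $u_iy\ne0$, and regular exactly when $\xi(a)y\not\equiv0$. By induction these two conditions are equivalent. So the values $\xi(a)$ span $Y^\perp$, where $Y=\{y\in\F^{h_i}:u_iy=0\}$. In the same way, the values $\eta(a)$ span $Z^\perp$, where $Z=\{z\in\F^{1\times h_j}:zv_j=0\}$.

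Suppose that $\det M(a)\equiv0$. Since $\xi$ and $\eta$ depend on disjoint sets of weights, $Y^\perp M_eZ^\perp=0$. Because $u_i$ annihilates $Y$, we can write $u_i=\sum_k\alpha_k\xi_k$ with $\alpha_k\in\D$ and $\xi_k\in Y^\perp$. Likewise, $v_j=\sum_l\eta_l\kappa_l$ with $\kappa_l\in\D$ and $\eta_l\in Z^\perp$. As $\F$ is central,
$$
u_i\,\mathsf x_eM_e\,v_j=\sum\nolimits_{k,l}\alpha_k\mathsf x_e(\xi_kM_e\eta_l)\kappa_l=0 .
$$
This contradicts \eqref{eq:pair}, so $M$ is regular.
\end{proof}

For $2\times2$ blocks, Step 3 leaves only paths and cycles, which are also the shapes of the matchings in \cite{hirai2022b}. The same step is related to the integrality of the noncommutative Newton polytope \cite{hirai2022a}.

We next show that none of the obstructions can be omitted. Each construction encodes the identity $xy=yx$, as does the classical example of the $3\times3$ skew-symmetric matrices \cite{lovasz1989,fortin2004}.

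\begin{lemma}\emph{(Every obstruction causes a rank gap)}\label{lem:gap}
Let $c$ be a capacity with an obstruction. Then the obstruction carries a real block family $M$, with $h_v\le\min\{4,c(v)\}$ and $\rank M_e\le c(e)$, whose generic rank is smaller than its nc-rank.
\end{lemma}
\begin{proof}
We work inside the obstruction. Put $r_e=4$ on the joining path of a dumbbell and $r_e=2$ on all other edges. Put $h_v=\frac12\sum_{e\ni v}r_e$. By Definition~\ref{def:obs}, $r_e\le c(e)$ and $h_v\le\min\{4,c(v)\}$.

For each vertex $v$ we shall choose a subspace $\Lambda_v\subseteq\bigoplus_{e\ni v}\R^{r_e}$ of dimension $h_v$. Its codimension is also $h_v$. At a column vertex, write $\Lambda_v$ as the image of an injective block column with blocks $C_e$. At a row vertex, write it as the kernel of a block row with $h_v$ rows and blocks $B_e$. Set $M_e=B_eC_e$.

A vector in $\ker M(X)$ then amounts to a signal at each end of each edge $e$, consisting of $r_e$ components in $\R^d$, subject to two rules. The signals at $v$ lie in $\Lambda_v\otimes\R^d$. Each component at the row end of $e$ is $X_e$ times the corresponding component at the column end.

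Assume that all $X_e$ are invertible. At a vertex of degree two, let $\Lambda_v$ say that the two signals are equal. Along a path through such vertices, every component is multiplied by the same matrix $T$, a product of weights and their inverses. Any invertible $T$ can be obtained.

For a theta, let the two branch vertices impose the patterns
\begin{gather*}
\big((x_2,x_3),(x_3,x_1),(x_1,x_2)\big),\\
\big((y_3,y_2),(y_1,y_3),(y_2,y_1)\big)
\end{gather*}
on the three paths. Let $T_1,T_2,T_3$ be the matrices of the paths, from the first branch vertex to the second. Eliminating the $y_k$ leaves the equations $T_kx_l=T_lx_k$ for $k\ne l$. For $d=1$ they have the nonzero solution $x_k=T_k$. For any $d$ and $T_3=I$, they reduce to $x_1=T_1x_3$, $x_2=T_2x_3$ and $(T_1T_2-T_2T_1)x_3=0$.

For a figure eight, take four free components $x_{kl}$, $k,l\in\{1,2\}$, at the common vertex. The first cycle starts with the signal $(x_{11},x_{21})$ and ends with $(x_{12},x_{22})$. The second starts with $(x_{11},x_{12})$ and ends with $(x_{21},x_{22})$. The equations are $x_{k2}=T_1x_{k1}$ and $x_{2l}=T_2x_{1l}$. They determine all components from $x_{11}$ and leave the condition $(T_1T_2-T_2T_1)x_{11}=0$.

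For a dumbbell, take four free components at each branch vertex. They form the signal on the joining path, and they enter the cycle at that vertex as in the figure eight. If $T_0$ is the matrix of the joining path, we get the same equations with $T_2$ replaced by $T_0^{-1}T_2T_0$.

In all three cases, $M(a)$ has a nonzero kernel for all nonzero scalar weights. So the generic rank is less than the number of columns. Now let $d=2$ and
$$
T_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad T_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad T_0=T_3=I .
$$
Then $T_1T_2-T_2T_1$ is invertible and $\ker M(X)=0$. By Proposition~\ref{prop:nc}.2, the nc-rank equals the number of columns.
\end{proof}

\section{Complexity and network architecture}\label{sec:network}

We can now determine the architectures on which the structural complexity index is always a covering number.

\begin{theorem}\emph{(Link between $\varphi_\G$ and $\tau_\G$)}\label{thm:main}
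Let $\G$ be a directed graph.
\begin{enumerate}
\item Consider a system \eqref{eq:sys} on $\G$. If none of its modal capacities $c_\lambda$, $\lambda\in\C$, has an obstruction, then
$$
\varphi_\G=\tau_\G .
$$
\item Let $c$ be a capacity on the port graph of $\G$. The equality $\varphi_\G=\tau_\G$ holds for all systems \eqref{eq:sys} that respect $c$, with nodes of any order, if and only if $c$ has no obstruction.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take an optimal cover. By Lemma~\ref{lem:opt}, the families $M^\lambda$ and $\check M^\lambda$ satisfy the Hall condition, and their ranks are bounded by $c_\lambda$. So Lemma~\ref{lem:hall} applies to all of them. The finitely many conditions \eqref{eq:tight} therefore hold with $d=1$ for almost all real weights. For such weights \eqref{eq:weak} is an equality, and Lemma~\ref{lem:obs} gives $\varphi_\G=\tau_\G$.

2) If the system respects $c$, then $c_\lambda\le c$ by \eqref{eq:modal}. Hence 1) applies when $c$ has no obstruction. Conversely, suppose that $c$ has one, and let $M$ be the family of Lemma~\ref{lem:gap}. Take $n_i=4$ and $\Gamma_i=0$ for all $i$. On the obstruction, let $K_e$ be $M_e$ padded with zeros, and elsewhere let $K_e=0$. This system respects $c$. Up to zero rows and columns, $\sum_eO_e\otimes X_e$ is $M(X)$. By Lemma~\ref{lem:obs} and Proposition~\ref{prop:tau}, $\varphi_\G$ is the generic rank of $M$ and $\tau_\G$ is its nc-rank. So $\varphi_\G<\tau_\G$.
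\end{proof}

Under the hypothesis of Theorem~\ref{thm:main}.1, the generic order of $\overline W$ is fully explained by cancellations at the ports of single nodes. The order of the nodes does not enter the hypothesis. What matters is how many directions of the same mode can pass through an edge or a port.

Recall that a square matrix is \emph{cyclic} if each of its eigenvalues has geometric multiplicity one. Almost all matrices are cyclic. So is the state matrix of any node given by a scalar differential equation of arbitrary order.

\begin{corollary}\emph{(Classes with an exact formula)}\label{cor:classes}
Each of the following conditions implies $\varphi_\G=\tau_\G$.
\begin{enumerate}
\item Every $\Gamma_i$ is cyclic.
\item Every $K_e$ has rank at most one.
\item Every node has at most two coupling inputs and at most two coupling outputs.
\item Every node has at most three coupling inputs and at most three coupling outputs, and no two ports $v$ with $\rank K_v=3$ are joined by three internally disjoint paths of the port graph.
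\item Every component of the port graph has at most one cycle.
\end{enumerate}
In these cases, $\varphi_\G$ is computable in deterministic polynomial time from rational data.
\end{corollary}
\begin{proof}
If $\Gamma_j$ is cyclic, the Smith form of $sI-\Gamma_j$ has only one nonconstant entry. Then $(sI-\Gamma_j)^{-1}$ is the sum of a polynomial matrix and a matrix of rank one. So in case 1), $c_\lambda(e)\le1$ for all $e$ and $\lambda$, and there is no obstruction. In the other cases, the capacity $z\mapsto\rank K_z$ has no obstruction, directly by Definition~\ref{def:obs}. Now apply Theorem~\ref{thm:main} and Proposition~\ref{prop:tau}.
\end{proof}

By Remark~\ref{rem:konig}, each of the cases 1)--4) contains \eqref{eq:BF}. Case 2) includes every interconnection matrix with a prescribed zero pattern and independent entries, by using one edge for each free entry. Case 5) includes trees and rings, with edges in one direction or, independently weighted, in both.

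\begin{remark}\emph{(Limits of the formula)}
Neither bound in case 3) can be raised to three. Indeed, the complete bipartite graph on two ports of capacity $3$ and three ports of capacity $2$, with edges of capacity $2$, is a theta. This is so whichever class consists of input ports. Without any restriction, computing $\varphi_\G$ is equivalent to Edmonds' problem. It is an instance of that problem by Lemma~\ref{lem:obs}. Conversely, for two nodes with $\Gamma=0$ and parallel edges from one to the other, $\varphi_\G$ is the generic rank of an arbitrary list of matrices $K_e$.
\end{remark}

We finish with \emph{output coupling}. Here $\G$ has no parallel edges and $K_e=B_iC_j$ for $e:j\to i$, where $C_j\in\R^{p\times n_j}$ and $B_i\in\R^{n_i\times p}$ has full column rank. The $(i,j)$ block of $A$ is then $\omega_{ij}B_iC_j$, where $\Omega=[\omega_{ij}]$ is the matrix of weights. Let
$$
\B_j=\{t\mapsto C_je^{\Gamma_jt}x:\ x\in\R^{n_j}\}
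$$
be the space of free outputs of node $j$. Lemma~\ref{lem:obs} and Proposition~\ref{prop:mcm}.2 give, for every $\Omega$,
\begin{equation}\label{eq:beh}
\varphi=\dim\Big\{\Big(\sum\nolimits_j\omega_{ij}y_j\Big)_{i\in\V}:\ y_j\in\B_j\Big\}.
\end{equation}
For $p=1$ the index is again a sum of matching numbers.

\begin{proposition}\emph{(Single-output nodes)}\label{prop:siso}
Consider output coupling with $p=1$. Let $\mu_j(\lambda)\ge0$ be the order of $\lambda$ as a pole of $C_j(sI-\Gamma_j)^{-1}$. Let $\G_{\lambda,k}$ consist of the edges that leave the nodes with $\mu_j(\lambda)\ge k$. Then
$$
\varphi_\G=\tau_\G=\sum\nolimits_{\lambda\in\C}\sum\nolimits_{k\ge1}\nu(\G_{\lambda,k}).
$$
\end{proposition}
\begin{proof}
The first equality is Corollary~\ref{cor:classes}.2. The complexification of $\B_j$ is a finite-dimensional space of scalar functions that is closed under differentiation. Hence it has the basis $t^{k-1}e^{\lambda t}$, $1\le k\le\mu_j(\lambda)$. The map in \eqref{eq:beh} acts separately on the coefficients of each such function. On the coefficients of $t^{k-1}e^{\lambda t}$, it acts by the columns of $\Omega$ with $\mu_j(\lambda)\ge k$. This submatrix has independent entries, so its generic rank is $\nu(\G_{\lambda,k})$ \cite{edmonds1967}. For almost all weights, all these ranks are attained together.
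\end{proof}

In \emph{Laplacian output coupling}, $\G$ has no self-loops and
\begin{equation}\label{eq:lap}
\dot x_i=\Gamma_ix_i+B_i\sum_{e:j\to i}a_e(C_jx_j-C_ix_i)+u_i,\quad a_e>0 .
\end{equation}
The filter is still $sI-\Gamma$. Thus \eqref{eq:beh} holds with a matrix $\Omega$ that has zero row sums, and whose entries are therefore dependent.

Let $\cR_1,\dots,\cR_m$ be the strongly connected components of $\G$ that no edge enters from outside, and let $\cN$ be the set of remaining nodes. We form a graph $\hat\G$ as follows. Contract each $\cR_l$ to one node, drop the edges inside $\cR_l$, merge parallel edges, and add a self-loop at each node of $\cN$. The nodes of $\cN$ keep their dynamics. The node that replaces $\cR_l$ gets the free outputs
$$
\hat\B_l=\bigcap\nolimits_{j\in\cR_l}\B_j .
$$
To realize it, take the state space $\hat\B_l$, with differentiation as the state matrix and evaluation at $t=0$ as the output matrix. If $\hat\B_l=0$, take a scalar state with zero output. No edge enters this node, so it needs no input matrix. Trajectories common to all nodes play a similar role in the internal model principle for synchronization \cite{wieland2011}.

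\begin{proposition}\emph{(Laplacian coupling)}\label{prop:lap}
Consider \eqref{eq:lap}, with all $B_i$ of full column rank $p$. For almost all positive weights,
\begin{equation}\label{eq:lapformula}
\varphi=\varphi_{\hat\G}+\sum_{l=1}^m\Big(\sum_{j\in\cR_l}\dim\B_j-\dim\hat\B_l\Big),
\end{equation}
where $\varphi_{\hat\G}$ refers to output coupling on $\hat\G$ with independent weights. If $p\le2$, or if all $\Gamma_i$ are cyclic, then $\varphi_{\hat\G}=\tau_{\hat\G}$. If $\cN=\emptyset$, as for undirected graphs, then $\varphi_{\hat\G}=0$ and \eqref{eq:lapformula} holds for all positive weights.
\end{proposition}
\begin{proof}
By \eqref{eq:beh}, $\varphi=\sum_j\dim\B_j-\kappa$, where $\kappa$ is the dimension of the space of solutions $y_j\in\B_j$ of the equations $\sum_j\omega_{ij}y_j=0$, $i\in\V$. The equations with $i\in\cR_l$ involve only nodes of $\cR_l$. By the maximum principle, applied to each coordinate at each time, they say that the $y_j$ with $j\in\cR_l$ all equal one element of $\hat\B_l$. The other equations are then those of $\hat\G$, for the matrix $\hat\Omega$ obtained by keeping the rows in $\cN$ and summing the columns in each $\cR_l$. So $\kappa$ is the same for the two networks. This proves \eqref{eq:lapformula} for all positive weights, with the index at $\hat\Omega$ in place of $\varphi_{\hat\G}$, and settles the case $\cN=\emptyset$.

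The matrices $\hat\Omega$ that occur are exactly the weightings of $\hat\G$ that have zero row sums and are positive on all edges other than self-loops. We show that one of them attains $\varphi_{\hat\G}$. Start from any such $\hat\Omega$. Its square block on $\cN$ is invertible by the maximum principle, since every node of $\cN$ can be reached from some $\cR_l$. By Lemma~\ref{lem:obs}, there are unconstrained weightings $\Omega'$ of $\hat\G$ that attain $\varphi_{\hat\G}$ and are arbitrarily close to $\hat\Omega$.

Solve $\Omega'w=0$ with $w_j=1$ at the contracted nodes. For $\Omega'=\hat\Omega$ the solution is the all-ones vector, so $w$ is positive when $\Omega'$ is close enough. Then $\Omega'\diag(w)$ has zero row sums and the required signs. By \eqref{eq:beh}, scaling columns by nonzero numbers does not change the index, so this matrix attains $\varphi_{\hat\G}$. The right-hand side of \eqref{eq:lapformula} is therefore the maximum of $\varphi$ over positive weights. Since $\varphi$ is the rank of a matrix that is linear in the $a_e$, the maximum is attained for almost all of them.

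Finally, under differentiation, $\hat\B_l$ is an invariant subspace of a quotient of $(\R^{n_j},\Gamma_j)$ for any $j\in\cR_l$. Its state matrix is thus cyclic when $\Gamma_j$ is. Cases 1) and 3) of Corollary~\ref{cor:classes} give $\varphi_{\hat\G}=\tau_{\hat\G}$ under the stated conditions.
\end{proof}

For instance, take $n$ first-order scalar nodes with $B_i=C_i=1$ on a strongly connected graph. Under Laplacian coupling, $\varphi=n-1$ if all the poles coincide and $\varphi=n$ otherwise, whatever the matching numbers are.

\section{Conclusions and future work}\label{sec:conclusion}

We have extended the matching formula of Baggio and Fabris to a covering formula for multivariable nodes of any order. For prescribed bounds on coupling ranks, inputs and outputs, the formula holds for all systems exactly when the port graph has no theta, figure eight or dumbbell of sufficient capacity. For cyclic nodes it needs no condition on the graph or on the couplings. We have also reduced Laplacian output coupling to independent weights on a contracted graph.

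When a modal capacity has an obstruction, our general results give only $\varphi_\G\le\tau_\G\le2\varphi_\G$. It would be useful to know the best constant for a given number of inputs and outputs, and whether there is an exact correction term for nodes with three of each. Symmetric weights outside the Laplacian case, and diffusive coupling with edge-dependent matrices, are not covered here and are natural next cases.

\end{document}
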